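# Optimal Demixing from Bilinear Measurements: The Exact Error and an Algorithm That Attains It

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately many sources can be demixed from a noisy sum of bilinear measurements. In the Fourier–Gaussian model of blind demixing, $s$ sources send messages of length $N$ through unknown isotropic channels of length $K$, and the receiver sees $m$ samples. Existing convex and nonconvex guarantees need at least logarithmic oversampling and bound only the order of the error. We let $s,K,N\to\infty$ with $K\asymp N$ and $m\asymp s(K+N)$, and prove explicit formulas for the minimum mean squared errors of the individual sources and for the mutual information. The formulas hold at every load, every positive noise level and every bounded power profile, including systems with fewer samples than unknowns. A polynomial-time algorithm that knows neither the powers nor the noise level attains these errors. The proof shows that the algorithm splits the problem into $s$ rank-one denoising problems with a common noise level. An area argument then turns this analysis into a matching lower bound for all estimators.

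## I. Introduction

In blind demixing, a receiver observes the sum of several encoded messages, each convolved with its own unknown channel, and must estimate all messages and channels. The model describes pilot-free access by many devices [3], [4]. A designer of such a system needs to know how many samples buy a given accuracy, and how much a weak source suffers from the strong ones.

Existing theory gives sufficient conditions for particular algorithms. The convex method of Ahmed, Recht and Romberg [2] was extended to several sources by Ling and Strohmer [3]. Jung, Krahmer and Stöger [4] showed that its sample size is linear in $s$ up to logarithmic factors. For a single source, Chen *et al.* [6] obtained the minimax order of the error up to logarithms.

Among nonconvex methods, regularized gradient descent was analyzed in [5]. Dong and Shi [1], whose paper is our starting point, removed the regularization. They require $m\gtrsim(\mu^2+\nu)s^2\kappa^4K\log^8m$, where $\mu$ is the incoherence, $\nu$ the noise-to-signal energy ratio and $\kappa$ the condition number. They ask for linear dependence on $s$, and they study the effects of $\kappa$ and of the noise numerically. The bound for random initialization in [7] has the same factor $s^2\kappa^4$. These results do not identify the best achievable error, and they do not apply when $m$ is comparable to or smaller than the number of unknowns.

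Exact answers exist in two neighboring areas. In multiuser detection with known channels, a large system decouples into single-user channels [8], [9]. The replica formula for optimal estimation there was proved in [10], [11]. Unknown channels have been treated for linear receivers [12] and by the nonrigorous replica method [13]. In matrix sensing, the Bayes error has been predicted at finite rank [14] and proved at rank proportional to the dimension [15].

The closest algorithm to ours is that of Romanov and Gavish [16]. They combined approximate message passing with optimal singular value shrinkage [17] and studied it numerically for i.i.d. sensing matrices. State evolution with nonseparable denoisers was proved for Gaussian and for rotationally invariant sensing matrices in [18], [19]. Those theorems do not cover blind demixing, where each lifted measurement vector has $sKN$ entries but lies in a fixed subspace of dimension $sN$.

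In this paper we prove a decoupling principle for blind demixing and show that it is optimal. Each source effectively sees its own rank-one matrix in white noise, whose variance solves a scalar equation. For example, take equal powers and $K=N$. Then relative squared error $1-\varrho^2$, with $0<\varrho<1$, costs asymptotically exactly
$$m=sK\Big(1+\varrho+\frac{\nu}{1-\varrho}\Big)$$
samples, with or without a polynomial-time restriction. To our knowledge, this is the first determination of the limiting optimal error for the model of [1]–[5].

The proof builds on Gaussian conditioning [20], [21], on orthogonal increments in message passing [22], and on area arguments [23], [24]. The main new step is a coupling for the Fourier–Gaussian operator that is accurate in spectral norm for almost all sources, however slowly $s$ grows.

*Notations.* We write $\|\cdot\|$ for the spectral norm, and $\|\cdot\|_F$ for the Euclidean norm of a vector, the Frobenius norm of a matrix or the Hilbert–Schmidt norm of a linear map. We put $\langle X,X'\rangle=\operatorname{tr}(XX'^*)$. The diagonal matrix with diagonal $w$ is $D(w)$, and $\operatorname{diag}(G)$ is the vector of diagonal entries of $G$. "Standard Gaussian" means i.i.d. $\mathcal{CN}(0,1)$ entries. We set $\operatorname{mmse}(X\mid\cdot)=\mathbb E\|X-\mathbb E[X\mid\cdot]\|_F^2$. Limits of random variables are in probability unless stated otherwise. Finally,

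- $X\approx X'$ means $\|X-X'\|_F^2=o_P(m)$;
- $w\simeq w'$, for $w,w'\in\mathbb C^m$, means $\sum_j\min\{1,|w_j-w'_j|\}=o_P(m)$.

## II. Problem Formulation

Let $n=K+N$. We observe
$$y_j=\sum_{i=1}^s b_j^*Z_ia_{ij}+e_j,\qquad Z_i=\sqrt{np_i}\,h_ix_i^*,\qquad 1\le j\le m.\tag{1}$$
The known vectors $a_{ij}\in\mathbb C^N$ are standard Gaussian, and $e_j\sim\mathcal{CN}(0,\sigma^2)$ with $\sigma>0$. The channels $h_i\in\mathbb C^K$ and messages $x_i\in\mathbb C^N$ are uniform on the unit spheres. All these variables are independent. Deterministic signals are treated in Remark 1.

The known deterministic matrix $B=[b_1,\dots,b_m]^*$ satisfies $B^*B=I_K$ and $\|b_j\|_F^2=K/m$. The partial Fourier matrix of [1] is an example.

The powers $p_i\in[0,p_{\max}]$ are deterministic. Their empirical distribution converges weakly to the law of a random variable $P$ with $\mathbb EP>0$. Silent and arbitrarily weak sources are allowed. We take $s,K,N\to\infty$ with
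$$K/n\to\alpha\in(0,1),\qquad sn/m\to\beta\in(0,\infty).\tag{2}$$
No relation between $s$ and $n$ is assumed. We call $\beta$ the load, and put $\alpha'=1-\alpha$ and $\rho=\alpha\alpha'$. The parameter called $\sigma^2$ in [1] corresponds to $\nu=\sigma^2/(\beta\,\mathbb EP)$, and the condition number there satisfies $\kappa^4=\max_ip_i/\min_ip_i$.

An *array* is a matrix $X=[X_1,\dots,X_s]$ with $K\times N$ blocks, such as $Z=[Z_1,\dots,Z_s]$. Let $A\in\mathbb C^{m\times sN}$ have $j$th row $[a_{1j}^*,\dots,a_{sj}^*]$. After complex conjugation, (1) reads
$$\bar y=\mathcal A(Z)+\bar e,\qquad \mathcal A(X):=\operatorname{diag}(AX^*B^*).$$
The goal is to estimate each $Z_i$ in Frobenius norm.

## III. Main Results

The results are expressed through a few scalar functions. For $\gamma\ge0$ let
$$q(\gamma)=\frac{(\gamma^2-\rho)^2}{\gamma^2(\gamma^2+\gamma+\rho)}\,\mathbf 1\{\gamma>\sqrt\rho\},\quad M=1-q,\quad d(\gamma)=\gamma M(\gamma),\quad \iota(\gamma)=\int_0^\gamma M.\tag{3}$$
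We will see that $M(\gamma)$ is the optimal relative error of rank-one denoising at signal-to-noise ratio $\gamma$. For $\gamma\ge\sqrt\rho$, direct calculation gives
$$q(\gamma)=\frac{(1-\rho/\gamma^2)^2}{(1+\alpha/\gamma)(1+\alpha'/\gamma)},\qquad d(\gamma)=1-\frac\rho\gamma-\frac{1-4\rho}{\gamma+1+\rho/\gamma}.\tag{4}$$
Hence $M$ is positive, and strictly decreasing on $[\sqrt\rho,\infty)$. Since $\rho\le1/4$, the function $d$ increases strictly from $0$ to $1$ on $[0,\infty)$. We also need the bounded continuous function $\phi(\gamma)=(d(\gamma)-\rho/\gamma)\mathbf 1\{\gamma>\sqrt\rho\}$.

### A. Whitened Message Passing Algorithm

The algorithm has one integer parameter $L\ge2$ and three ingredients.

*Shrinkage.* Let $R\in\mathbb C^{K\times N}$ have leading singular vectors $\check h,\check x$, and let $\lambda>0$. Define $\hat\gamma=\hat\gamma(R,\lambda)\ge\sqrt\rho$ and the shrinker $\eta$ by
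$$\hat\gamma+1+\frac\rho{\hat\gamma}=\max\Big\{\frac{\lambda\|R\|^2}n,\,1+2\sqrt\rho\Big\},\qquad \eta(R,\lambda)=\sqrt{\frac{n\hat\gamma q(\hat\gamma)}\lambda}\;\check h\check x^*.$$
This is the shrinker of [17], restricted to the top singular value. It satisfies $\|\eta(R,\lambda)\|_F\le\|R\|$. On arrays it acts block by block.

*Clipping.* Let $\psi(z)=z\min\{1,L/|z|\}/\sqrt{1-e^{-L^2}}$, applied entrywise. For $z\sim\mathcal{CN}(0,1)$ we have $\mathbb E\psi(z)=0$ and $\mathbb E|\psi(z)|^2=1$. The constant $c=\mathbb E[\psi(z)\bar z]\in(0,1]$ tends to $1$ as $L\to\infty$.

*Whitening.* Given $Q^0,\dots,Q^{t-1}\in\mathbb C^{m\times K}$ and $\hat w^t\in\mathbb C^m$, form the thin singular value decomposition
$$V^t:=\Big(I-\sum_{k<t}Q^kQ^{k*}\Big)D(\hat w^t)B=U\Sigma U'^*.$$
Keep the columns of $U$ whose singular values are at least $1/2$. Replace the others by a uniformly random orthonormal system orthogonal to the kept columns and to the ranges of $Q^0,\dots,Q^{t-1}$. With this modified $U$, put $Q^t=UU'^*$. Then $Q^{t*}Q^t=I_K$, and $Q^{t*}Q^k=0$ for $k<t$.

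**Algorithm 1.** Set $\hat Z^0=0$, $\hat r^0=\bar y$, $\hat r^{-1}=0$, $\hat u_{-1}=0$ and $\hat\tau_0=\|y\|_F^2/m$. For $t=0,\dots,L^2-1$:

1. Set $\hat u_t=1/\hat\tau_t$, $\hat\delta_t=\sqrt{\hat u_t-\hat u_{t-1}}$ and $\hat\lambda_t=c^2\hat u_t$.
2. Set $\hat w^t=\psi\big((\hat u_t\hat r^t-\hat u_{t-1}\hat r^{t-1})/\hat\delta_t\big)$, and compute $Q^t$ by whitening.
3. Set $\hat R^t=\hat Z^t+(c/\hat\lambda_t)\sum_{k\le t}\hat\delta_kQ^{k*}A$.
4. Set $\hat Z^{t+1}=\eta(\hat R^t,\hat\lambda_t)$ and $\hat\omega_t=\frac{cn}{m\hat\lambda_t}\sum_i\phi\big(\hat\gamma(\hat R_i^t,\hat\lambda_t)\big)$.
5. Set $\hat\tau_{t+1}=\hat\tau_0-\|\hat Z^{t+1}\|_F^2/m$. Exit unless $0<\hat\tau_{t+1}<(1-1/L)\hat\tau_t$.
6. Set $\hat r^{t+1}=\bar y-\mathcal A(\hat Z^{t+1})+\hat\omega_t\sum_{k\le t}\hat\delta_k\hat w^k$.

The output $\hat Z$ is the last estimate computed.

The first pass is a whitened form of the spectral initialization in [1]. The last term in step 6 is an Onsager correction, which cancels the correlation between the estimate and the design. For fixed $L$, the cost is $O(msKN)$ operations.

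### B. Theoretical Results

Put $\mathcal E(\lambda)=\beta\,\mathbb E[PM(P\lambda)]$ and $\mathcal I(\lambda)=\beta\,\mathbb E\,\iota(P\lambda)$, so that $\mathcal I'=\mathcal E$. For $\epsilon\ge0$ consider the equation
$$\tau=\sigma^2+\mathcal E(\epsilon+1/\tau).\tag{5}$$
With $u=1/\tau$ it becomes
$$1=\sigma^2u+\frac{u}{\epsilon+u}\,\beta\,\mathbb E\,d\big(P(\epsilon+u)\big).\tag{6}$$
The right side increases strictly from $0$ to $\infty$, so the positive solution is unique. Let $\tau_\star$ be the solution for $\epsilon=0$. Positive $\epsilon$ is used only in the proofs.

**Theorem 1.** *Under the assumptions of Section II, the following hold.*

*(a) The minimum mean squared errors satisfy*
$$\frac1s\sum_{i=1}^s\Big|\frac1n\operatorname{mmse}(Z_i\mid y,A)-p_iM(p_i/\tau_\star)\Big|\to0.$$

*(b) The mutual information satisfies*
$$\frac1mI(Z;y\mid A)\to\mathcal I(1/\tau_\star)+\log\frac{\tau_\star}{\sigma^2}+\frac{\sigma^2}{\tau_\star}-1.$$

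*(c) For every $\varepsilon>0$ and every sufficiently large fixed $L$, the output of Algorithm 1 satisfies, with probability tending to one,*
$$\frac1s\sum_{i=1}^s\Big|\frac1n\|\hat Z_i-Z_i\|_F^2-p_iM(p_i/\tau_\star)\Big|\le\varepsilon.$$

The estimators in (a) may use the powers and the noise level, while Algorithm 1 uses neither. We call $M(p/\tau_\star)$ the *limiting relative error at power $p$*. By the theorem, it describes all but $o(s)$ of the sources of that power.

**Corollary 1.**

*(i) (Weak recovery.) The limiting relative error at power $p$ is below $1$ if and only if $p>\sqrt\rho\,\tau_\star$. For equal powers, this is equivalent to $\lim m/(s\sqrt{KN})>1+\nu$.*

*(ii) (Sample complexity.) Let $\gamma>\sqrt\rho$ and $p>0$. The limiting relative error at power $p$ is at most $M(\gamma)$ if and only if*
$$\lim\frac{m}{s(K+N)}\ \ge\ \mathbb E\,d\Big(\frac{\gamma P}{p}\Big)+\nu\gamma\,\frac{\mathbb EP}{p}.\tag{7}$$

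*(iii) (Low noise.) Let $\beta_+=\beta\,\mathbb P(P>0)$, and let $\sigma\to0$ after the limit (2). If $\beta_+<1$, then $pM(p/\tau_\star)\sim\sigma^2/(1-\beta_+)$ for every $p>0$. If $\beta_+>1$, then $\tau_\star$ tends to the positive solution of $\beta\,\mathbb E\,d(P/\tau)=1$.*

*Proof.* The first claim of (i) follows from (3). For equal powers $p$, the relative error is $1$ exactly when $\sigma^2+\beta p$ solves (5) with $\epsilon=0$. This means $p\le\sqrt\rho(\sigma^2+\beta p)$, which gives the second claim.

For (ii), write (6) with $\epsilon=0$ as $1/\beta=\nu u\,\mathbb EP+\mathbb E\,d(Pu)$. The right side increases in $u$, and the required accuracy means $u\ge\gamma/p$.

For (iii), (6) gives $\sigma^2/\tau_\star=1-\beta\,\mathbb E\,d(P/\tau_\star)$. If $\beta_+<1$, this is at least $1-\beta_+$. So $\tau_\star\to0$, $\sigma^2/\tau_\star\to1-\beta_+$, and $pM(p/\tau_\star)=\tau_\star d(p/\tau_\star)\sim\tau_\star$. If $\beta_+>1$, the same identity keeps $\tau_\star$ away from zero, and we pass to the limit. ∎

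Formula (7) separates the roles of interference and noise. An interfering source costs fewer than $K+N$ samples, however strong it is. In this respect $d$ is a blind analogue of the effective bandwidth of Tse and Hanly [8]. For the weakest sources, the right side of (7) is at most $1+\nu\gamma\kappa^4$. It is at least $\nu\gamma\kappa^4/2$ when half the sources have the largest power. So the product $\nu\kappa^4$ in the condition of [1] is unavoidable, whereas the noise-independent part of the sample size stays bounded in $\kappa$.

For $K=N$ and $\gamma\ge1/2$ we have $\sqrt q=1-1/(2\gamma)$ and $d=(1+\sqrt q)/2$, which gives the formula in the introduction. With equal powers and vanishing noise, the relative error is $0$ for $\beta\le1$, is $4(\beta-1)/\beta^2$ for $1\le\beta\le2$, and is $1$ for $\beta\ge2$.

**Remark 1.** Part (c) holds for arbitrary deterministic unit messages $x_i$, so the formula also gives the minimax average error over messages. The channels may be deterministic too, under three conditions:

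- the powers lie in a fixed finite set;
- $\mu^2:=m\max_{i,j}|b_j^*h_i|^2=o(s)$;
- for each power $p$, the aggregate spectrum is flat:
$$\frac1m\sum_{j=1}^m\Big|\frac1s\sum_{i:\,p_i=p}\big(m|b_j^*h_i|^2-1\big)\Big|^2\to0.\tag{8}$$

Both statements are proved in Appendix E.

## IV. Trajectory Analysis and Optimality

The proof of Theorem 1 has four steps.

- **Characterizing the single-source problem.** The shrinker is asymptotically Bayes optimal and is stable in spectral norm (Lemma 1).
- **Constructing the auxiliary sequences.** We define an ideal process in which the sources are exactly decoupled, and compute its covariances (Lemma 2).
- **Establishing the decoupling by induction.** The algorithm can be coupled to this process (Lemma 3). This gives part (c).
- **Establishing the lower bound.** The algorithm bounds both partial derivatives of a mutual information from above. The bounds integrate to the true total, so they are tight. This gives parts (a) and (b).

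### A. Characterizing the Single-Source Problem

**Lemma 1.** *Fix $\lambda>0$. Let $R=Z+W/\sqrt\lambda$, where $W$ is an independent standard Gaussian array. Put $X=\eta(R,\lambda)$ and $\gamma_i=p_i\lambda$. In (a) and (b), the errors tend to zero in $L^1$, uniformly in $i$.*

*(a) Both $\|X_i\|_F^2/n$ and $\langle X_i,Z_i\rangle/n$ equal $p_iq(\gamma_i)+o(1)$. Moreover, $\langle X_i,R_i-Z_i\rangle/n=\phi(\gamma_i)/\lambda+o(1)$.*

*(b) We have $I(Z_i;R_i)/n=\iota(\gamma_i)+o(1)$ and $\|X_i-\mathbb E[Z_i\mid R_i]\|_F^2/n=o(1)$.*

*(c) Let $\hat R$ and $\hat\lambda$ be arbitrary random variables with $\sum_i\|\hat R_i-R_i\|^2=o_P(m)$ and $\hat\lambda\to\lambda$. Then $\eta(\hat R,\hat\lambda)\approx X$ and $s^{-1}\sum_i\phi(\hat\gamma(\hat R_i,\hat\lambda))\to\mathbb E\phi(P\lambda)$.*

*Proof.* See Appendix B. ∎

### B. Constructing the Auxiliary Sequences

For the lower bound, we give the receiver the side information $S=\epsilon Z+\sqrt\epsilon\,W^{-1}$, where $W^{-1}$ is an independent standard Gaussian array. Steps 1 and 3 then use
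$$\hat\lambda_t=\epsilon+c^2\hat u_t,\qquad \hat\lambda_t\hat R^t=S+c^2\hat u_t\hat Z^t+c\sum_{k\le t}\hat\delta_kQ^{k*}A.\tag{9}$$
The case $\epsilon=0$ is Algorithm 1. Sums over time indices always start at $0$.

Define the state evolution by
$$\tau_0=\sigma^2+\beta\,\mathbb EP,\qquad u_t=1/\tau_t,\qquad\lambda_t=\epsilon+c^2u_t,\qquad\tau_{t+1}=\sigma^2+\mathcal E(\lambda_t).$$
The function $\mathcal E$ is positive and nonincreasing, and it decreases strictly once it has dropped below $\mathcal E(0)$. So $(\tau_t)$ is either constant or strictly decreasing. Call $t$ *admissible* if $\tau_0>\dots>\tau_t$. Either all $t$ are admissible or only $t=0$ is. For admissible $t$, put
$$v_t=\tau_t-\sigma^2,\quad\delta_t=\sqrt{u_t-u_{t-1}},\quad\zeta_t=\sqrt{1/v_t-1/v_{t-1}},\quad\omega_t=\frac{c\beta\,\mathbb E\phi(P\lambda_t)}{\lambda_t},$$
with the convention $u_{-1}=1/v_{-1}=0$.

Let $W^0,W^1,\dots$ be standard Gaussian arrays and $g^0,g^1,\dots$ standard Gaussian vectors in $\mathbb C^m$. They are independent of each other and of $(Z,e,W^{-1})$. Set $X^0=0$ and
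$$R^t=Z+\frac1{\lambda_t}\Big(\sqrt\epsilon\,W^{-1}+c\sum_{k\le t}\delta_kW^k\Big),\qquad X^{t+1}=\eta(R^t,\lambda_t),\qquad\Delta^t=Z-X^t.$$
The noise in $R^t$ is white with variance $1/\lambda_t$. Define the normalized increments
$$Y^t=\frac1{\zeta_t}\Big(\frac{\Delta^t}{v_t}-\frac{\Delta^{t-1}}{v_{t-1}}\Big),\qquad\text{so that}\qquad\Delta^t=v_t\sum_{k\le t}\zeta_kY^k.\tag{10}$$
The ideal residuals are
$$r^t=\bar e+v_t\sum_{k\le t}\zeta_kg^k,\qquad z^t=\frac{u_tr^t-u_{t-1}r^{t-1}}{\delta_t},\qquad w^t=\psi(z^t).\tag{11}$$
Since $\mathbb E[r_j^t\bar r_j^k]=\tau_t$ for $k\le t$, the vectors $z^0,z^1,\dots$ are independent and standard Gaussian.

**Lemma 2.** *For admissible $t$,*
$$\frac1m\mathbb E\langle Y^k,Y^l\rangle\to\mathbf 1\{k=l\}\quad(0\le k,l\le t),\qquad\frac1m\mathbb E\langle W^k,\Delta^t\rangle\to-\omega_{t-1}\delta_k\quad(0\le k<t).$$

*Proof.* See Appendix C. ∎

### C. Establishing the Decoupling of the Iterates

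In the next lemma the exit test is disabled. To keep the iteration defined, replace $\hat\tau_t$ by $\hat\tau_{t-1}/2$ at the start of pass $t\ge1$ if $\hat\tau_t\notin(0,\hat\tau_{t-1})$. For admissible $t$, this event will have vanishing probability.

**Lemma 3.** *Fix $L$, $\epsilon\ge0$ and an admissible $T$. The iteration (9) and the auxiliary sequences can be constructed on one probability space so that, for all $t\le T$,*
$$\hat\tau_t\to\tau_t,\qquad\hat r^t\simeq r^t,\qquad\sum_i\|\hat R_i^t-R_i^t\|^2=o_P(m),$$
$$\hat Z^{t+1}\approx X^{t+1},\qquad\hat\omega_t\to\omega_t,\qquad\hat\tau_{t+1}\to\tau_{t+1}.$$

*Proof.* See Appendix D. ∎

**Remark 2.** Each $R_i^t$ has spectral norm of order $\sqrt n$ but Frobenius norm of order $n$. A small relative error in Frobenius norm would therefore say nothing about its leading singular vectors. Whitening is what makes the stronger approximation in Lemma 3 possible.

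*Proof of Theorem 1(c).* By Lemmas 1(a) and 3, for each admissible $t$,
$$\frac1s\sum_i\Big|\frac1n\|\hat Z_i^{t+1}-Z_i\|_F^2-p_iM(p_i\lambda_t)\Big|\to0.\tag{12}$$
Take $\epsilon=0$, and take $L$ with $e^{-L}\tau_0<\sigma^2$. Since $\tau_t\ge\sigma^2$, some admissible $t<L^2$ has $\tau_{t+1}>(1-1/L)\tau_t$. With probability tending to one, the algorithm exits no later than this index, and does not exit at an index with $\tau_{t+1}<(1-1/L)\tau_t$. So the exit index is admissible and satisfies
$$0\le\tau_t-\sigma^2-\mathcal E(c^2/\tau_t)\le\tau_0/L.$$
By compactness and the uniqueness in (5), all numbers in $[\sigma^2,\tau_0]$ satisfying these inequalities approach $\tau_\star$ as $L\to\infty$. Now use (12) and the uniform continuity of $M$. ∎

### D. Establishing the Lower Bound

*Proof of Theorem 1(a) and (b).* Put $\vartheta=\sigma^{-2}$, and let $u=u(\vartheta,\epsilon)$ solve (6). We first show that, for all $\vartheta>0$ and $\epsilon\ge0$,
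$$\limsup\tfrac1m\operatorname{mmse}(Z\mid y,S,A)\le\mathcal E(\epsilon+u),\qquad\limsup\tfrac1m\operatorname{mmse}(\mathcal A(Z)\mid y,S,A)\le\sigma^2-\sigma^4u.\tag{13}$$

Fix $L$ and an admissible $t$. Project each $\hat Z_i^{t+1}$ onto the Frobenius ball of radius $\sqrt{np_{\max}}$. This makes the normalized loss bounded and does not increase it. So (12) bounds the first upper limit by $\mathcal E(\lambda_t)$.

Given $y$, estimating $\mathcal A(Z)$ is equivalent to estimating $\bar e$. Use $\sigma^2u_t\hat r^t$, with entries clipped at a fixed level. Since $\hat r^t\simeq r^t$, the limiting risk is that of the clipped $\sigma^2u_tr^t$. Letting the level grow bounds the second upper limit by $\mathbb E|\bar e_1-\sigma^2u_tr_1^t|^2=\sigma^2-\sigma^4u_t$.

Let $t\to\infty$, or keep $t=0$ if $(\tau_t)$ is constant. The limit of $\tau_t$ lies in $[\sigma^2,\tau_0]$ and solves $\tau=\sigma^2+\mathcal E(\epsilon+c^2/\tau)$. As $L\to\infty$, it tends to the unique solution of (5). This proves (13).

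Now define $\Phi_m(\vartheta,\epsilon)=I(Z;y,S\mid A)/m$ and
$$\Psi(\vartheta,\epsilon)=\min_{u>0}\Big\{\mathcal I(\epsilon+u)+\frac u\vartheta-1-\log\frac u\vartheta\Big\}.$$
The derivative of the objective, multiplied by $u$, is the right side of (6) minus $1$. So the unique minimizer is $u(\vartheta,\epsilon)$, which is continuous in its arguments. By the envelope theorem,
$$\partial_\epsilon\Psi=\mathcal E(\epsilon+u),\qquad\partial_\vartheta\Psi=\sigma^2-\sigma^4u.$$
Using $x-1-\log x\ge0$, and testing $u=\vartheta$, gives $\mathcal I(\epsilon)\le\Psi(\vartheta,\epsilon)\le\mathcal I(\epsilon+\vartheta)$. Also $\mathcal I'(\epsilon)\le\beta/\epsilon$, because $d\le1$. Hence
$$\Psi(0^+,0)=0,\qquad\lim_{\epsilon\to\infty}\big[\Psi(\vartheta,\epsilon)-\mathcal I(\epsilon)\big]=0.\tag{14}$$

The I-MMSE identity [26] states that
$$\frac{d}{d\gamma}I(X;\sqrt\gamma X+W)=\operatorname{mmse}(X\mid\sqrt\gamma X+W)$$
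for a square-integrable complex vector $X$ and an independent standard Gaussian $W$. Applied conditionally, it shows that $\partial_\epsilon\Phi_m$ and $\partial_\vartheta\Phi_m$ are the two normalized errors in (13). Both are bounded by $\|Z\|_F^2/m=O(1)$. Integrating (13) with the reverse Fatou lemma gives, for $\epsilon'>\epsilon$,
$$\limsup\Phi_m(\vartheta,\epsilon)\le\Psi(\vartheta,\epsilon),$$
$$\limsup\big[\Phi_m(\vartheta,\epsilon')-\Phi_m(\vartheta,\epsilon)\big]\le\Psi(\vartheta,\epsilon')-\Psi(\vartheta,\epsilon).$$
On the other hand, discarding $y$ and using Lemma 1(b) gives $\liminf\Phi_m(\vartheta,\epsilon')\ge\mathcal I(\epsilon')$. Therefore
$$\liminf\Phi_m(\vartheta,\epsilon)\ge\Psi(\vartheta,\epsilon)-\big[\Psi(\vartheta,\epsilon')-\mathcal I(\epsilon')\big].$$
Letting $\epsilon'\to\infty$ and using (14), we obtain $\Phi_m\to\Psi$ pointwise. At $\epsilon=0$ this is part (b).

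Side information cannot increase the minimum error, so
$$\tfrac1m\operatorname{mmse}(Z\mid y,A)\ge\big[\Phi_m(\vartheta,\epsilon)-\Phi_m(\vartheta,0)\big]/\epsilon.$$
Taking the limit (2) and then $\epsilon\downarrow0$ gives $\liminf\frac1m\operatorname{mmse}(Z\mid y,A)\ge\mathcal E(1/\tau_\star)$.

Let $D_i=\frac1n\operatorname{mmse}(Z_i\mid y,A)-p_iM(p_i/\tau_\star)$. We have just shown that $\liminf s^{-1}\sum_iD_i\ge0$. Part (c), with the projection used above, gives $s^{-1}\sum_i\max\{D_i,0\}\to0$. Together these yield $s^{-1}\sum_i|D_i|\to0$, which is part (a). ∎

## V. Conclusion

With many sources, blind demixing behaves like a collection of rank-one denoising problems with one effective noise level. This gives the optimal errors, the mutual information and the sample complexity in explicit form. The fixed point is unique because $d$ is monotone, and this is why a polynomial-time algorithm loses nothing.

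The results are asymptotic and come without a convergence rate. They do not cover a fixed number of sources, and they do not determine the error of unregularized Wirtinger flow, for which Theorem 1 provides a benchmark. Messages from a finite alphabet are another natural next case. There the fixed point need not be unique, and a computational gap may appear.

## Appendix A: Technical Lemmas

The first lemma is an approximate form of Gaussian conditioning. Let $A$ be standard Gaussian in a finite-dimensional complex Hilbert space $\mathcal H$. An *exposure* is a pair $(\mathcal F,\Pi)$ of a $\sigma$-field and a random orthogonal projection with two properties. First, $\Pi$ and $\Pi A$ are $\mathcal F$-measurable. Second, given $\mathcal F$, the vector $\Pi^\perp A$ is standard Gaussian on the range of $\Pi^\perp=I-\Pi$.

**Lemma 4.** *Let $(\mathcal F,\Pi)$ be an exposure, and let $\theta>0$ be a constant. Let $\mathcal T,\mathcal T_0:\mathcal H\to\mathcal H'$ be $\mathcal F$-measurable linear maps with $\mathcal T_0\mathcal T_0^*=I$ and $\mathcal T\Pi^\perp\approx\theta\mathcal T_0$. On an enlarged probability space, there are a standard Gaussian $g\in\mathcal H'$ independent of $\mathcal F$ and an exposure $(\mathcal F',\Pi')$ with $\mathcal F'\supset\mathcal F$, such that $g$ and $\mathcal TA$ are $\mathcal F'$-measurable and*
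$$\mathcal TA\approx\mathcal T\Pi A+\theta g,\qquad\Pi'A\approx\Pi A+\mathcal T_0^*g,\qquad\Pi'\approx\Pi+\mathcal T_0^*\mathcal T_0.$$

*Proof.* Let $\Gamma$ be the projection onto the range of $\Pi^\perp\mathcal T^*$, and let $\tilde A$ be a copy of $A$ independent of everything else. Put
$$\Pi'=\Pi+\Gamma,\qquad G=\Gamma A+(I-\Gamma)\tilde A,\qquad g=\mathcal T_0G.$$
Let $\mathcal F'$ be generated by $\mathcal F$, $\Gamma A$ and $\tilde A$. Orthogonal components of a standard Gaussian are independent. Hence $(\mathcal F',\Pi')$ is an exposure, and $G$ is standard Gaussian and independent of $\mathcal F$. In particular, conditional Markov's inequality gives $\mathcal CG\approx0$ for every $\mathcal F$-measurable linear map $\mathcal C\approx0$.

Since $\mathcal T\Pi^\perp=\mathcal T\Pi^\perp\Gamma$, we have $\mathcal TA-\mathcal T\Pi A=\mathcal T\Pi^\perp G\approx\theta g$. This also shows that $\mathcal TA$ is $\mathcal F'$-measurable. Since $\operatorname{rank}\Gamma\le\dim\mathcal H'$,
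$$\|\Gamma-\mathcal T_0^*\mathcal T_0\|_F^2\le2\dim\mathcal H'-2\|\Gamma\mathcal T_0^*\|_F^2=2\|(I-\Gamma)\mathcal T_0^*\|_F^2\le2\|\mathcal T_0^*-\theta^{-1}\Pi^\perp\mathcal T^*\|_F^2.$$
So $\Gamma\approx\mathcal T_0^*\mathcal T_0$, and $\Gamma A=\Gamma G\approx\mathcal T_0^*g$. ∎

The next two lemmas concern the variables of Section IV-B. We use two kinds of functions of them.

- A *source array* has blocks $X_i=f(Z_i,W_i^{-1},\dots,W_i^t)$ with $\max_i\mathbb E\|X_i\|_F^4=O(n^2)$. Here $f$ is equivariant: multiplying all its arguments by common unitary matrices on the left and on the right does the same to its value.
- A *row sequence* is a vector $\xi\in\mathbb C^m$ whose $j$th entry is a fixed function of $(e_j,g_j^0,\dots,g_j^t)$ with finite fourth moment.

For example, $\Delta^t$ and $Y^t$ are source arrays, and $w^t$ is a row sequence. Row sequences are independent of source arrays.

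**Lemma 5.** *Let $X,X'$ be source arrays and let $\xi$ be a row sequence.*

*(a) $\ \frac1m\sum_j\mathbb E\big|b_j^*XX'^*b_j-\frac1m\mathbb E\langle X,X'\rangle\big|^2\to0$. In particular, $\sum_j\mathbb E\|b_j^*X\|_F^4=O(m)$.*

*(b) $\ B^*D(\xi)BX\approx(\mathbb E\xi_1)X$.*

*(c) If $\chi\simeq0$ has uniformly bounded entries, with arbitrary dependence on the other variables, then $D(\chi)D(\xi)BX\approx0$.*

*Proof.* (a) The law of $(X_i,X_i')$ is invariant under left multiplication by a unitary matrix. So $\mathbb EX_iX_i'^*$ is a multiple of the identity, and $\mathbb E\,b_j^*XX'^*b_j=\frac1m\mathbb E\langle X,X'\rangle$.

For a uniform unit vector $h\in\mathbb C^K$ and $H\succeq0$, we have $\mathbb E(h^*Hh)^2\le2(\operatorname{tr}H)^2/K^2$. By invariance,
$$\mathbb E\|b_j^*X_i\|_F^4\le2m^{-2}\,\mathbb E\|X_i\|_F^4=O(s^{-2}).$$
By Cauchy–Schwarz and independence over $i$, the variance of $b_j^*XX'^*b_j$ is $O(1/s)$.

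(b) The difference is $\sum_j(\xi_j-\mathbb E\xi_1)b_jb_j^*X$. Its expected squared norm is $\operatorname{Var}(\xi_1)\frac Km\mathbb E\|X\|_F^2=O(K)=o(m)$.

(c) The squared norm is at most $(\sum_j|\chi_j|^4)^{1/2}(\sum_j|\xi_j|^4\|b_j^*X\|_F^4)^{1/2}$. The first factor is $o_P(\sqrt m)$. The second is $O_P(\sqrt m)$ by (a) and independence. ∎

**Lemma 6.** *Suppose that $\hat w^k\simeq w^k$ for $k\le t$. Suppose also that the random seed used to complete $Q^k$ is independent of the collection formed by $V^k,Q^0,\dots,Q^{k-1}$ and the variables of Section IV-B. Then, for every $k\le t$, every source array $X$ and every row sequence $\xi$,*
$$Q^kX\approx D(w^k)BX,\qquad Q^{k*}D(\xi)BX\approx\mathbb E[\bar w_1^k\xi_1]\,X.\tag{15}$$

*Proof.* We use induction on $k$. Put $\Lambda=I-\sum_{l<k}Q^lQ^{l*}$ and $V=V^k=\Lambda D(\hat w^k)B$, so that $\|V\|\le\sup|\psi|$. The induction hypothesis gives
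$$\Lambda D(\xi)BX\approx D(\xi')BX,\qquad\xi'=\xi-\sum_{l<k}\mathbb E[\bar w_1^l\xi_1]\,w^l.$$
The variables $w_1^0,w_1^1,\dots$ are orthonormal. Lemma 5(c) allows us to replace $\hat w^k$ by $w^k$. Together with Lemma 5(b), this gives
$$VX\approx D(w^k)BX,\qquad V^*D(\xi)BX\approx B^*D(\bar w^k)D(\xi')BX\approx\mathbb E[\bar w_1^k\xi_1]\,X.\tag{16}$$
Taking $\xi=w^k$ yields $V^*VX\approx X$.

Write $Q^k=Vf(V^*V)+Q_\circ$, where $f(x)=x^{-1/2}\mathbf 1\{x\ge1/4\}$ and $Q_\circ$ is the random part. Then $Q_\circ^*Q_\circ=\mathbf 1\{V^*V<1/4\}$. For $x\ge0$, both $|f(x)-1|$ and $\mathbf 1\{x<1/4\}$ are at most $\frac43|x-1|$. Hence
$$f(V^*V)X\approx X,\qquad Q_\circ X\approx0.$$
The range of $Q_\circ$ has dimension at most $K$, and is uniformly distributed in a space of dimension at least $m-(k+1)K$. Averaging over the seed shows that $\|Q_\circ^*D(\xi)BX\|_F^2=O_P(K)$. These facts, (16) and $0\le f\le2$ prove (15). ∎

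## Appendix B: Proof of Lemma 1

We use the following result of Benaych-Georges and Nadakuditi [25, Sec. 3.1], rescaled to our notation. Let $h,x$ be unit vectors, let $W$ be a standard Gaussian $K\times N$ matrix, and let $H=\sqrt\gamma\,hx^*+W/\sqrt n$. If $\gamma\le\sqrt\rho$, then $\|H\|^2\to1+2\sqrt\rho$. If $\gamma>\sqrt\rho$, then $\|H\|^2\to\gamma+1+\rho/\gamma$, and the leading singular vectors satisfy
$$1-|\check h^*h|^2\to\ell_h:=\frac{\alpha(\gamma+\alpha')}{\gamma(\gamma+\alpha)},\qquad1-|\check x^*x|^2\to\ell_x:=\frac{\alpha'(\gamma+\alpha)}{\gamma(\gamma+\alpha')}.\tag{17}$$
Note that $(1-\ell_h)(1-\ell_x)=q(\gamma)$. We also use the standard fact that every moment of $\|W\|/\sqrt n$ is bounded.

*Stability.* Given $C,\varepsilon>0$, there is $\varepsilon'>0$ with the following property. Suppose that $\|R_i\|\le C\sqrt n$, that the second singular value satisfies $\lambda\sigma_2(R_i)^2/n\le1+2\sqrt\rho+\varepsilon'$, that $\|\hat R_i-R_i\|\le\varepsilon'\sqrt n$, and that $|\hat\lambda-\lambda|\le\varepsilon'$. Then
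$$|\hat\gamma(\hat R_i,\hat\lambda)-\hat\gamma(R_i,\lambda)|\le\varepsilon,\qquad\|\eta(\hat R_i,\hat\lambda)-\eta(R_i,\lambda)\|_F\le\varepsilon\sqrt n.\tag{18}$$

Indeed, $\hat\gamma$ and $\|\eta\|_F/\sqrt n$ are continuous functions of $(\|R_i\|/\sqrt n,\lambda)$, and the latter vanishes when $\lambda\|R_i\|^2/n\le1+2\sqrt\rho$. So either both outputs have norm at most $\varepsilon\sqrt n/2$, or the top two singular values of $R_i$ differ by at least a fixed multiple of $\sqrt n$. In the second case, Wedin's theorem [28] shows that $\check h\check x^*$ moves by $O(\varepsilon')$.

For large $C$, the two hypotheses on $R_i$ alone hold with probability tending to one, uniformly in $i$, because $\sigma_2(R_i)\le\|W_i\|/\sqrt\lambda$.

*Part (a).* By (18) and the compactness of $[0,p_{\max}]$, it suffices to treat a fixed power $p$. Put $\gamma=p\lambda$. The moment bounds upgrade convergence in probability to $L^1$. We have $\hat\gamma\to\max\{\gamma,\sqrt\rho\}$. This gives the limit of $\|X_i\|_F^2/n$, and it gives all the claims when $\gamma\le\sqrt\rho$.

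Let $\gamma>\sqrt\rho$. The convex function $\theta\mapsto\|\theta hx^*+W/\sqrt n\|$ has the subgradient $\operatorname{Re}(\check h^*h\,x^*\check x)$. Near $\theta=\sqrt\gamma$ it converges pointwise to $(\theta^2+1+\rho/\theta^2)^{1/2}$, whose derivative at $\sqrt\gamma$ is $\sqrt{q(\gamma)}$. So the subgradient converges to $\sqrt q$. By (17), $|\check h^*h\,x^*\check x|$ has the same limit. Hence $\check h^*h\,x^*\check x\to\sqrt q$, and $\langle X_i,Z_i\rangle/n\to pq$.

Finally, $\langle X_i,R_i\rangle/n=\|X_i\|_F\|R_i\|/n\to(\gamma-\rho/\gamma)/\lambda$. Subtracting $pq=\gamma q/\lambda$ gives $\phi(\gamma)/\lambda$.

*Part (b).* The real analogue is known [27]. We include a short proof for the complex case. Let $M_n(\gamma)=\operatorname{mmse}(hx^*\mid H)$ for uniform $h,x$. By I-MMSE, $I(hx^*;H)/n=\int_0^\gamma M_n$. By (a), $\limsup M_n\le M$.

Let $\gamma>\sqrt\rho$, and take $\ell_1\in(\ell_h,1)$ and $\ell_2\in(\ell_x,1)$. Consider the event
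$$\{1-|\check h^*h|^2\le\ell_1,\ \ 1-|\check x^*x|^2\le\ell_2\}.$$
Its probability tends to one under the joint law of $(hx^*,H)$. Under the product of the marginals it equals $\ell_1^{K-1}\ell_2^{N-1}$. Data processing for relative entropy, followed by $\ell_1\downarrow\ell_h$ and $\ell_2\downarrow\ell_x$, gives
$$\liminf\int_0^\gamma M_n\ge-\alpha\log\ell_h-\alpha'\log\ell_x=\iota(\gamma)-\rho/\gamma.$$
The last identity holds because both sides vanish at $\sqrt\rho$ and, by (4), have the same derivative.

Now let $\gamma\ge0$ be arbitrary. Apply the last bound at a large $\gamma'>\gamma$, and subtract $\limsup\int_\gamma^{\gamma'}M_n\le\iota(\gamma')-\iota(\gamma)$. Letting $\gamma'\to\infty$ shows that $\int_0^\gamma M_n\to\iota(\gamma)$. Since $M_n$ is nonincreasing, $M_n(0)=1$ and $M$ is continuous, it follows that $M_n\to M$ uniformly on compact sets. By (a),
$$\mathbb E\|X_i-\mathbb E[Z_i\mid R_i]\|_F^2=\mathbb E\|X_i-Z_i\|_F^2-np_iM_n(\gamma_i)=o(n).$$

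*Part (c).* For each $\varepsilon$, (18) holds outside a random set $J$ of $o_P(s)$ indices. On $J$ we use
$$\|\eta(\hat R_i,\hat\lambda)-X_i\|_F\le2\|R_i\|+\|\hat R_i-R_i\|,\qquad\sum_{i\in J}\|R_i\|^2\le|J|^{1/2}\Big(\sum_i\|R_i\|^4\Big)^{1/2}=o_P(m).$$
Since $\varepsilon$ is arbitrary, the first claim follows. The second follows from (18), the limit of $\hat\gamma(R_i,\lambda)$, and the boundedness and uniform continuity of $\phi$. ∎

## Appendix C: Proof of Lemma 2

By Lemma 1(a), $\mathbb E\|\Delta^t\|_F^2/m\to v_t$. Given $Z$, the sequence $\lambda_kR^k$ has independent Gaussian increments, with mean $(\lambda_k-\lambda_{k-1})Z$ and variance $\lambda_k-\lambda_{k-1}$ per entry. So for $t\ge1$, the array $R^{t-1}$ is sufficient for $Z$ among $R^0,\dots,R^{t-1}$.

By Lemma 1(b), $X^t$ is then within $o(\sqrt m)$ in $L^2$ of $\mathbb E[Z\mid R^0,\dots,R^{t-1}]$. Hence $\mathbb E\langle\Delta^t,X^k\rangle=o(m)$ for $k\le t$. It follows that $\mathbb E\langle\Delta^t,\Delta^k\rangle/m\to v_t$ for $k\le t$, that is,
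$$\frac1m\mathbb E\Big\langle\frac{\Delta^k}{v_k},\frac{\Delta^l}{v_l}\Big\rangle\to\frac1{v_{\min\{k,l\}}}.$$
Taking differences in $k$ and in $l$ proves the first claim.

For $0\le k<t$, Gaussian regression gives $\mathbb E[W^k\mid Z,R^{t-1}]=c\delta_k(R^{t-1}-Z)$. Also $\mathbb E\langle W^k,Z\rangle=0$. By Lemma 1(a),
$$\frac1m\mathbb E\langle W^k,\Delta^t\rangle=-\frac{c\delta_k}m\,\mathbb E\langle R^{t-1}-Z,X^t\rangle\to-\omega_{t-1}\delta_k.\qquad∎$$

## Appendix D: Proof of Lemma 3

The iteration uses $A$ only through the *forward queries* $\mathcal A(Z-\hat Z^t)$ and the *backward queries* $Q^{t*}A$. They alternate, beginning with the forward query at $t=0$, which produces $y$. We apply Lemma 4 to each query in turn, with $\mathcal H=\mathbb C^{m\times sN}$. Forward query $t$ will generate $g^t$, and backward query $t$ will generate $W^t$.

Initially $\Pi=0$, and $\mathcal F$ is generated by $(Z,e,W^{-1})$. The independent seed for $Q^t$ is added to $\mathcal F$ just before backward query $t$. Everything computed so far is then always $\mathcal F$-measurable. Each new Gaussian is independent of the current $\mathcal F$. So the generated variables have the joint law required in Section IV-B, and the independence hypothesis of Lemma 6 holds.

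**1) Reference operators.** For $F\in\mathcal H$, define $\mathcal L_F(G)=\operatorname{diag}(GF^*)$. Then $\mathcal L_F^*w=D(w)F$ and $\|\mathcal L_F\|_F=\|F\|_F$. By Cauchy–Schwarz,
$$\sum_j|\operatorname{diag}(GF^*)_j|\le\|G\|_F\|F\|_F.\tag{19}$$
Thus, if $G\approx G'$ and $F\approx F'$ all have norm $O_P(\sqrt m)$, then $\operatorname{diag}(GF^*)\simeq\operatorname{diag}(G'F'^*)$.

Let $F^k$ be $BY^k$ with every row scaled to unit length, a zero row being replaced by a fixed unit vector. By Lemmas 2 and 5(a),
$$\mathbb E\|F^k-BY^k\|_F^2\le\sum_j\mathbb E\big|1-\|b_j^*Y^k\|_F^2\big|=o(m).\tag{20}$$
Put $\mathcal L_k=\mathcal L_{F^k}$ and $\mathcal Q_k(G)=Q^{k*}G$. Then $\mathcal L_k\mathcal L_k^*=I$ and $\mathcal Q_k\mathcal Q_k^*=I$. Moreover,
$$\mathcal Q_k\mathcal Q_l^*=0\ \ (k\ne l),\qquad\mathcal Q_k\mathcal L_l^*\approx0,\qquad\mathcal L_k\mathcal L_l^*\approx0\ \ (k\ne l).\tag{21}$$
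The first relation holds by construction. The second holds because $\|\mathcal Q_k\mathcal L_l^*\|_F^2=\|Q^k\|_F^2=K=o(m)$. For the third, $\mathcal L_k\mathcal L_l^*$ is the diagonal matrix with entries $\operatorname{diag}(F^lF^{k*})$. These entries have modulus at most $1$, and their vector is $\simeq0$ by (19), (20) and Lemmas 2 and 5(a).

**2) Induction hypotheses.** Let $\mathsf f$ and $\mathsf b$ be the index sets of the completed forward and backward queries. Along with the claims of the lemma and $\hat w^k\simeq w^k$, we maintain
$$\Pi\approx\sum_{k\in\mathsf f}\mathcal L_k^*\mathcal L_k+\sum_{k\in\mathsf b}\mathcal Q_k^*\mathcal Q_k,\tag{22}$$
$$\Pi A\approx\sum_{k\in\mathsf f}D(g^k)BY^k+\sum_{k\in\mathsf b}Q^kW^k.\tag{23}$$
Both hold initially. Given $Z$, the $y_j$ are independent centered Gaussians with variances $\sigma^2+\|b_j^*Z\|_F^2$. So Lemma 5(a) and Chebyshev's inequality give $\hat\tau_0\to\tau_0$.

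Now assume that all passes before $t$ have been handled. In particular, $\hat Z^t\approx X^t$, and $\hat\tau_k\to\tau_k$ for $k\le t$.

**3) The forward query.** Let $\hat\Delta=Z-\hat Z^t\approx\Delta^t$ and $\mathcal T=\mathcal L_{B\hat\Delta}$, so that $\mathcal TA=\mathcal A(\hat\Delta)$. By (10) and (20), $\mathcal T\approx v_t\sum_{k\le t}\zeta_k\mathcal L_k$. By (21) and (22), $\mathcal L_k\Pi\approx\mathcal L_k$ for $k<t$, and $\mathcal L_t\Pi\approx0$. Hence $\mathcal T\Pi^\perp\approx v_t\zeta_t\mathcal L_t$.

The map $\mathcal L_t$ depends only on $Z,W^{-1},\dots,W^{t-1}$, so it is $\mathcal F$-measurable. Lemma 4 produces $g^t$ with
$$\mathcal A(\hat\Delta)\approx\mathcal T\Pi A+v_t\zeta_tg^t.\tag{24}$$
It also extends (22) and (23). For (23), note that $\mathcal L_t^*g^t\approx D(g^t)BY^t$, by (20) and the independence of $g^t$ and $Y^t$.

It remains to evaluate $\mathcal T\Pi A$, where $\Pi$ is the projection before this query. By (19) and (23),
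$$\mathcal T\Pi A\simeq\sum_{k<t}\operatorname{diag}\big(D(g^k)BY^k\Delta^{t*}B^*\big)+\sum_{k<t}\operatorname{diag}\big(Q^kW^k\hat\Delta^*B^*\big).\tag{25}$$
The $k$th term of the first sum has entries $g_j^k\,b_j^*Y^k\Delta^{t*}b_j$. By (10) and Lemmas 2 and 5(a), it is $\simeq v_t\zeta_kg^k$.

The second sum needs more care, because $\|W^k\|_F^2$ is much larger than $m$. We use the low rank of the blocks. For any projections $\Theta_i$ of rank at most two,
$$\sum_i\|W_i^k\Theta_i\|_F^2\le2\sum_i\|W_i^k\|^2=O_P(m).$$
First let $\Theta_i$ project onto the range of $(\hat\Delta_i-\Delta_i^t)^*=(X_i^t-\hat Z_i^t)^*$. Replacing $W_i^k$ by $W_i^k\Theta_i$ leaves $W^k(\hat\Delta-\Delta^t)^*$ unchanged. So (19) allows us to replace $\hat\Delta$ by $\Delta^t$ in (25).

Next let $\Theta_i$ project onto the range of $\Delta_i^{t*}$, and let $\tilde W$ have the blocks $W_i^k\Theta_i$. Then $\tilde W$ is a source array, and $W^k\Delta^{t*}=\tilde W\Delta^{t*}$. Lemma 6 gives $Q^k\tilde W\approx D(w^k)B\tilde W$. By (19) and Lemmas 5(a) and 2,
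$$\operatorname{diag}\big(Q^kW^k\Delta^{t*}B^*\big)\simeq D(w^k)\operatorname{diag}\big(B\tilde W\Delta^{t*}B^*\big)\simeq-\omega_{t-1}\delta_kw^k.$$

Inserting these evaluations into (24) gives
$$\bar y-\mathcal A(\hat Z^t)=\bar e+\mathcal A(\hat\Delta)\simeq r^t-\omega_{t-1}\sum_{k<t}\delta_kw^k.$$
The correction in step 6 cancels the last sum, which is empty for $t=0$. Thus $\hat r^t\simeq r^t$. Since $\psi$ is Lipschitz and $\hat\delta_t\to\delta_t>0$, we also get $\hat w^t\simeq w^t$.

**4) The backward query.** By (21) and (22), $\mathcal Q_t\Pi\approx0$. Apply Lemma 4 with $\mathcal T=\mathcal T_0=\mathcal Q_t$ and $\theta=1$. This produces $W^t$ and extends (22) and (23). Using (23), the exact identities $Q^{t*}Q^k=0$ for $k<t$, and Lemma 6, we obtain
$$Q^{t*}A\approx W^t+\sum_{k\le t}Q^{t*}D(g^k)BY^k\approx W^t+\sum_{k\le t}\mathbb E[\bar w_1^tg_1^k]\,Y^k.$$
Regressing $g_1^k$ on $z_1^t$ gives $\mathbb E[\bar w_1^tg_1^k]=c\,\mathbb E[\bar z_1^tg_1^k]$. By (10) and (11), $\sum_{k\le t}\mathbb E[\bar r_1^lg_1^k]Y^k=\Delta^l$ for $0\le l\le t$. Therefore
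$$\delta_tQ^{t*}A\approx\delta_tW^t+c\big(u_t\Delta^t-u_{t-1}\Delta^{t-1}\big).\tag{26}$$

**5) Closing the induction.** Summing (26) over the passes $0,\dots,t$ and using $\hat Z^t\approx X^t$ gives
$$S+c^2u_t\hat Z^t+c\sum_{k\le t}\delta_kQ^{k*}A\approx\lambda_tR^t.$$
For each of the arrays $S$, $\hat Z^t$ and $Q^{k*}A$, the squared spectral norms of the blocks sum to $O_P(m)$. For the last one, this follows from (26). The estimated scalars in (9) converge to their deterministic counterparts. Hence $\sum_i\|\hat R_i^t-R_i^t\|^2=o_P(m)$.

Lemma 1(c) now gives $\hat Z^{t+1}\approx X^{t+1}$ and $\hat\omega_t\to\omega_t$. Finally, Lemma 1(a) gives $\hat\tau_{t+1}\to\tau_0-\beta\,\mathbb E[Pq(P\lambda_t)]=\tau_{t+1}$. ∎

## Appendix E: Proof of Remark 1

For unitary $U_i$, replace $(x_i,a_{ij})$ by $(U_ix_i,U_ia_{ij})$. This preserves $y$ and the law of the design, and it multiplies both $Z_i$ and $\hat Z_i$ on the right by $U_i^*$. So the law of the errors does not depend on the messages.

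Now fix the channels as well. By equivariance, the laws and expectations used in Lemma 1(a), Lemma 1(c) and Lemma 2 do not change. The only other use of the channel distribution in proving Theorem 1(c) is Lemma 5(a), which we now verify.

The law of $(X_i,X_i')$ is invariant under left multiplication by unitary matrices that fix $h_i$. Hence $\mathbb EX_iX_i'^*=\theta_ih_ih_i^*+\theta_i'I$. Here $\theta_i=O(n)$, and by equivariance $\theta_i$ depends on $i$ only through $p_i$. Therefore
$$\mathbb E\,b_j^*XX'^*b_j-\tfrac1m\mathbb E\langle X,X'\rangle=\sum_i\theta_i\big(|b_j^*h_i|^2-1/m\big).$$
By (8), the mean square of this quantity over $j$ tends to zero.

Splitting $b_j$ into its components along $h_i$ and orthogonal to it gives
$$\mathbb E\|b_j^*X_i\|_F^4\le Cn^2\big(|b_j^*h_i|^4+m^{-2}\big).$$
Since $\sum_j|b_j^*h_i|^4\le\mu^2/m$, the variance of $b_j^*XX'^*b_j$, averaged over $j$, is $O(\mu^2/s)=o(1)$. This proves Lemma 5(a) for deterministic channels. ∎
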